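# Generic identification of highly mixed NMF by maximum-volume basis vectors depends on the normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-volume-constrained nonnegative matrix factorization (MAV-NMF) has a unique solution under the sufficiently scattered condition, with any of three sum-to-one normalizations. We ask whether uniqueness also holds without this condition for almost every positive matrix $X=MH$ of rank $K$. For $K\le3$, almost every $X$ has at most one solution up to permutation. The same is true for every $K$ if the columns of $M$ or of $H$ sum to one and some optimal $H$ is strictly positive. If the rows of $H$ sum to one, it is false for every $K\ge4$ when $X$ has more than $K$ rows: on an open set of matrices, the optimal bases form a polytope of dimension $\lfloor (K-2)^2/4\rfloor$, up to permutation. For strictly positive $H$, this dimension is asymptotically within a factor of two of the largest possible. Minimum-volume NMF fails in the same way. We also give a closed-form optimum for a class of matrices with $K+1$ rows. It shows that a $(K+1)\times K$ Gaussian matrix with mean one and small variance has, under the row normalization, a solution set of dimension about $0.214K^2$ with probability tending to one.

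## 1 Introduction

Nonnegative matrix factorization (NMF) is a standard tool for unmixing images, spectra, texts and grain-size distributions [1, 2, 8]. In the noiseless setting, which we assume throughout, a matrix $X\in\mathbb R_+^{I\times J}$ of rank $K$ is written as

$$X=MH,\qquad M\in\mathbb R_+^{I\times K},\quad H\in\mathbb R_+^{K\times J}. \tag{1}$$

The columns of $M$ are the basis vectors, and $H$ is the coefficient matrix.

Usually (1) has many solutions, all of the form $(MS,S^{-1}H)$. To select one, the scale is first fixed by one of the normalizations

$$\text{(N1)}\ \ H^T\mathbf 1=\mathbf 1,\qquad \text{(N2)}\ \ M^T\mathbf 1=\mathbf 1,\qquad \text{(N3)}\ \ H\mathbf 1=\mathbf 1 .$$

Minimum-volume-constrained NMF (MVC-NMF) then minimizes $\det(M^TM)$. Its solution is unique if $H$ satisfies the sufficiently scattered condition (SSC), which forces zeros in every row of $H$ [3–6]. For highly mixed data, where $H$ lacks such zeros, Qi, Chen and van der Heijden [7, 8] proposed maximum-volume-constrained NMF (MAV-NMF):

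$$\max\ \det(M^TM)\quad\text{subject to (1) and one of (N1), (N2), (N3).} \tag{2}$$

They proved uniqueness when $M^T$ satisfies the SSC, and noted that any of the three normalizations can be used.

Recent guarantees for volume criteria retain the SSC [10] or strengthen it to handle noise [9]. The necessary and sufficient condition in [11] concerns a different, semi-nonnegative model. Yet one might expect that uniqueness of the optimum needs no such condition. A tie between two volumes looks like a coincidence that a small change of $X$ should remove, and semialgebraic optimization problems are known to behave well under generic linear perturbations of the objective [12]. The model "the true basis has maximum volume" would then be identified for almost all data.

In this paper, we determine how far this extension of [7] holds when $H$ is strictly positive. It holds under (N1) and (N2) for every $K$. Under (N3) it holds for $K\le3$ and fails for every $K\ge4$ with $I>K$. The failure is large: on an open set of matrices, a number of parameters quadratic in $K$ remains undetermined. The same construction applies to MVC-NMF under (N1) and (N2).

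Geometrically, (2) under (N3) seeks a smallest simplex enclosing the normalized rows of $X$. Klee [13] gave the first-order condition for smallest enclosing simplices, and [14, 15] classify the contacts of locally smallest tetrahedra. Ties for special bodies, such as balls and parallelograms, are classical, and the local motion in our $K=4$ example may be implicit in [14, 15]. We know of no earlier proof that globally optimal simplices form a continuum on an open set of data, and no earlier estimate of its dimension.

Section 2 gives the generic uniqueness theorem. Section 3 solves (2) under (N3) for a class of matrices with $K+1$ rows. Section 4 uses this solution to construct datasets with many optima, and Section 5 concludes. Proofs are in the supplementary sections.

## 2 Generic uniqueness theorem for maximum-volume-constrained NMF

Let $2\le K\le\min\{I,J\}$, and let $\mathcal X$ be the manifold of entrywise positive $I\times J$ matrices of rank $K$. Under (N1), the row space of $X$ must contain $\mathbf 1^T$, and $\mathcal X$ denotes the submanifold with this property. The terms *open* and *almost every* refer to $\mathcal X$. Inequalities between matrices are entrywise.

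**Definition 1.** The *solution set* of MAV-NMF or MVC-NMF is its set of global optima. An optimum $(M,H)$ is *unique* if every optimum equals $(M\Gamma,\Gamma^{-1}H)$ for a permutation matrix $\Gamma$.

Solution sets are semialgebraic, so they have a well-defined dimension.

**Theorem 1.**

*(a) Let $K\le3$. Under each of (N1), (N2) and (N3), for almost every $X$, any optimum of MAV-NMF is unique. The same holds for MVC-NMF.*

*(b) Let $K$ be arbitrary. Under (N1) or (N2), for almost every $X$, any optimum of MAV-NMF with $H>0$ is unique.*

The proof is in Supplementary A. Part (b) excludes all competing optima, including those whose coefficient matrices contain zeros.

Under (N2), the hypothesis of (b) places no restriction on the column space. Take any $K$-dimensional subspace containing a positive vector, and let $M$ have maximum volume among the column-stochastic matrices with columns in it. Then $(M,H)$ is optimal for $X=MH$ whenever $H>0$ has rank $K$, whether or not the SSC holds.

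## 3 A closed-form approach for solving maximum-volume-constrained NMF

We now use (N3). Let $x=X\mathbf 1$. If $M$ spans the column space of $X$, then $H$ is determined by $M$, and $H\mathbf 1=\mathbf 1$ is equivalent to $M\mathbf 1=x$. Dropping the constraint $H\ge0$ from (2) therefore gives

$$\max\ \det(M^TM)\quad\text{subject to}\quad M\ge0,\quad \operatorname{col}(M)\subseteq\operatorname{col}(X),\quad M\mathbf 1=x. \tag{3}$$

Nothing is lost when the data are sufficiently mixed.

**Lemma 1.** *Suppose that $X\in\mathcal X$ satisfies*

$$(K-1)\max_i\frac{X_{ij}}{x_i}<K\min_i\frac{X_{ij}}{x_i}\qquad\text{for every }j. \tag{4}$$

*Then every optimum of (3) has $H>0$. Hence (3) and MAV-NMF under (N3) have the same optima.*

Let $I=K+1$, and number the rows $0,\dots,K$. Let $\lambda\ne0$ satisfy $\lambda^TX=0$, and assume that no entry of $\lambda$ vanishes. Define the *sign* and *mass* of each row, and half the total mass, by

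$$\sigma_i=\operatorname{sign}\lambda_i,\qquad \mu_i=|\lambda_i|x_i,\qquad m=\tfrac12\sum_{i=0}^K\mu_i .$$

Since $\lambda^Tx=0$, the rows of each sign have total mass $m$. Let row $0$ have the largest mass, and choose $\tau\in(0,\mu_0]$ such that

$$\sum_{i=1}^K\min\{\mu_i,\tau\}=m. \tag{5}$$

Such a level exists, because at $\tau=\mu_0$ the left side is $2m-\mu_0\ge m$. Call row $i$ *heavy* if $\mu_i>\tau$. Let $n_+$ and $n_-$ count the heavy rows of each sign.

**Theorem 2.** *Let $I=K+1$, and let $\lambda$ have no zero entry.*

*(a) Every feasible $M$ in (3) satisfies*

$$\sqrt{\det(M^TM)}\ \le\ \frac{\|\lambda\|_2}{\prod_{i=0}^K|\lambda_i|}\ \prod_{i=1}^K\min\{\mu_i,\tau\}. \tag{6}$$

*(b) Suppose that*

$$\sum_{i:\ \sigma_i=s}(\mu_i-\tau)_+>\tau\max\{n_+,n_-\}\qquad\text{for }s=\pm1. \tag{7}$$

*Then (6) is attained, and the solution set of (3) has dimension between $N-2K-1$ and $N'+K$. Here $N$ counts the unordered pairs of rows with opposite signs and $\max\{\mu_i,\mu_j\}>\tau$, and $N'$ counts those with $\max\{\mu_i,\mu_j\}\ge\tau$.*

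Both results are proved in Supplementary B. The bound comes from optimizing an auxiliary normalization, in the spirit of the min–max formulation in [16].

Formula (6) shows why ties can survive perturbation. All heavy rows contribute the same factor $\tau$ to the last product, although their masses differ. Their excess mass can be shared among the basis vectors in many ways without changing the volume. Perturbing $X$ moves $\tau$, but the heavy rows still have a common level.

## 4 Non-uniqueness on artificial datasets

### 4.1 An open set of datasets

**Theorem 3.** *Let $K\ge4$.*

*(a) For all $I\ge K+1$ and $J\ge K$, there is a nonempty open set of matrices $X$ on which the optimal basis matrices of MAV-NMF under (N3) form, up to column permutations, a convex polytope of dimension*

$$\left\lfloor (K-2)^2/4\right\rfloor .$$

*All these optima have $H>0$.*

*(b) For all $I\ge K$ and $J\ge K+1$, MVC-NMF under (N1) or (N2) has a solution set of the same dimension on a nonempty open set.*

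*(c) For every $X\in\mathcal X$, the optima of MAV-NMF under (N3) with $H>0$ form a set of dimension at most $(K-1)(K-2)/2$.*

The proof is in Supplementary C. Both size thresholds in (a) are sharp. Theorem 1(a) excludes $K\le3$. If $I=K$, Hadamard's inequality shows that $M=\operatorname{diag}(x)$ is the unique optimum.

The smallest case has five rows and four columns. For the matrix $X$ below, the optimal bases are exactly the column permutations of $M(\theta)$, $0\le\theta\le1$:

$$X=\begin{pmatrix}18&18&16&16\\14&12&12&13\\12&14&13&12\\4&4&5&4\\4&4&4&5\end{pmatrix},\qquad
M(\theta)=17\begin{pmatrix}2&2&0&0\\2&0&\theta&1-\theta\\0&2&1-\theta&\theta\\0&0&1&0\\0&0&0&1\end{pmatrix}.$$

Here $\lambda=(1,-1,-1,1,1)^T$, $\mu=17(4,3,3,1,1)^T$ and $\tau=34$. Condition (4) holds because every $X_{ij}/x_i$ lies in $[4/17,5/17]$. After any sufficiently small change of the twenty entries of $X$, there is still a segment of optimal bases.

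### 4.2 Gaussian datasets

For $I=K+1$ and large $K$, this behavior is typical of highly mixed Gaussian data. Let $g$ be standard normal, and define $\tau_*$ and $q$ by

$$\mathbb E\min\{|g|,\tau_*\}=\tfrac12\mathbb E|g|,\qquad q=\Pr(|g|\le\tau_*).$$

Numerically, $\tau_*\approx0.495$ and $q\approx0.379$.

**Theorem 4.** *Let $X$ be a $(K+1)\times K$ matrix with independent normal entries of mean $1$ and standard deviation $\varepsilon$, where $0<\varepsilon\le K^{-2}$. With probability tending to one as $K\to\infty$, we have $X\in\mathcal X$, and the solution set of MAV-NMF under (N3) has dimension*

$$\left(\frac{1-q^2}{4}+o(1)\right)K^2\approx0.214\,K^2 .$$

*The same dimension formula holds for the set of minimum-volume simplices containing $K+1$ independent standard Gaussian points in $\mathbb R^{K-1}$.*

The proof is in Supplementary D. A normalized transformation $S$ has $K^2-K$ free parameters, so the volume criterion leaves more than a fifth of them undetermined.

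## 5 Conclusion

The three normalizations of MAV-NMF give the same guarantee under the SSC, but not without it. With normalized columns, an optimum with strictly positive coefficients is unique for almost every matrix. With normalized rows of $H$, this extension is impossible when $4\le K<I$, and the largest dimension of such optima that persists on an open set is of order $K^2$. This is a reason to prefer (N1) or (N2) when the SSC is in doubt.

Two questions remain open. The leading constant of that largest dimension lies between $1/4$ and $1/2$, and we have not determined it. We also do not know whether Theorem 1(b) holds for $K\ge4$ without the assumption $H>0$.

## Supplementary A: Proof of Theorem 1

We use three standard facts [17].

- Sets defined by polynomial inequalities and quantifiers are semialgebraic.
- A semialgebraic set is a finite union of smooth manifolds. In particular, it has an interior point if it has positive measure.
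- A semialgebraic function on an open set is differentiable on a dense open subset.

**Step 1: A common form.** For $A\in\mathbb R^{I\times K}$ and $B\in\mathbb R^{K\times J}$ of rank $K$, $w\in\mathbb R^K$ and $\eta=\pm1$, consider

$$P_\eta(A,B,w):\qquad \max\ |\det S|^\eta\quad\text{subject to}\quad AS\ge0,\quad S^{-1}B\ge0,\quad S^Tw=\mathbf 1 .$$

Write $X=AB$ and $(M,H)=(AS,S^{-1}B)$. Then MAV-NMF is $P_{1}$ and MVC-NMF is $P_{-1}$. Under (N1), $w$ is the solution of $B^Tw=\mathbf 1$. Under (N2), $w=A^T\mathbf 1$. The product $\det(M^TM)\det(HH^T)$ does not depend on $S$, so (N3) for $X$ is (N2) for $X^T$ with $\eta$ reversed.

Every triple $(A',B',w')$ near $(A,B,w)$ gives the problem of a matrix $X'\in\mathcal X$ near $X$. Under (N1), take $X'=A'B'\operatorname{diag}(B'^Tw')^{-1}$. Under (N2), take $X'=\operatorname{diag}(\omega)A'B'$, where $\omega$ is near $\mathbf 1$ and $A'^T\omega=w'$. These positive scalings change neither the constraints on $S$ nor the positivity of $H$.

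The exceptional matrices in the theorem form a semialgebraic set. If it had positive measure, the conclusion would therefore fail on an open set of triples. We rule this out in Steps 2–3 for part (a) and in Steps 4–5 for part (b).

**Step 2: Vectors shared by all optima.** Let $v(A,B,w)$ be the logarithm of the optimal value. Choose a triple in the open set at which $v$ is differentiable. Let $\alpha_i^T$ be the rows of $A$ and $\beta_j$ the columns of $B$. Put $a_i=\nabla_{\alpha_i}v$ and $b_j=\nabla_{\beta_j}v$.

Let $S$ be any optimum, with columns $s_k$, and let $r_k^T$ be the rows of $S^{-1}$. Put $T=\operatorname{cone}(S)$. Its dual cone $T^*$ is generated by the $r_k$, and feasibility says that $\alpha_i\in T^*$ and $\beta_j\in T$.

Adding a vector of $T^*$ to $\alpha_i$, or a vector of $T$ to $\beta_j$, keeps $S$ feasible and so cannot decrease $v$. Positive rescaling of $\alpha_i$ or $\beta_j$ leaves $v$ unchanged. Hence

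$$a_i\in T,\qquad b_j\in T^*,\qquad \alpha_i^Ta_i=b_j^T\beta_j=0 .$$

For $w'$ near $w$, rescaling the columns of $S$ gives $v(A,B,w')\ge v(A,B,w)-\eta\sum_k\log(s_k^Tw')$, with equality at $w$. Thus $\nabla_wv=-\eta S\mathbf 1$, and all optima have the same $S\mathbf 1$.

Finally, $v(AG,G^{-1}B,G^Tw)=v(A,B,w)-\eta\log|\det G|$. Differentiating at the identity in the direction $s_lr_k^T$, with $k\ne l$, gives

$$\sum_i(\alpha_i^Ts_l)(r_k^Ta_i)-\sum_j(b_j^Ts_l)(r_k^T\beta_j)=\eta\ne0 .$$

So some pair $(y,z)$, equal to $(a_i,\alpha_i)$ or $(\beta_j,b_j)$, satisfies $r_k^Ty>0$, $z^Ts_l>0$ and $z^Ty=0$. The vector $y$ lies in the cone of every optimum, and $z$ lies in every dual cone.

**Step 3: Part (a).** All terms of $0=z^Ty=\sum_h(z^Ts_h)(r_h^Ty)$ are nonnegative. The coordinate vectors $(r_h^Ty)_h$ and $(z^Ts_h)_h$ thus have disjoint supports. As $K\le3$, one support is a singleton. Hence $y$ is a positive multiple of $s_k$, or $z$ is a positive multiple of $r_l$. For any other optimum $S'$ with cone $T'$, it follows that

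$$s_k\in T'\quad\text{or}\quad r_l\in T'^*\qquad\text{whenever }k\ne l. \tag{8}$$

Suppose $S'$ is not a column permutation of $S$. Then neither cone contains the other, because a column-stochastic matrix with determinant $\pm1$ is a permutation matrix. So $s_k\notin T'$ for some $k$, and $r_l\notin T'^*$ for some $l$. By (8), $k=l$, and both $s_h\in T'$ and $r_h\in T'^*$ hold for every $h\ne k$.

For such an $h$, the entries of $r_h^TS'$ are nonnegative and sum to $r_h^TS\mathbf 1=1$. Also, $s_h$ is a convex combination of the columns of $S'$, and $r_h^Ts_h=1$. Therefore $s_h$ is a column of $S'$. The two optima share $K-1$ columns, and $S\mathbf 1=S'\mathbf 1$ gives the last one. This contradiction proves (a).

**Step 4: Optima with $H>0$ use extreme rays.** Fix $A$ and $B$, and suppose the conclusion of (b) fails for all $w$ in a nonempty open set. Choose one generator for each extreme ray of the pointed polyhedral cone $C=\{s:As\ge0\}$. Discard the finitely many hyperplanes $w^T\rho=0$ and

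$$\det[\rho_1,\rho_2,\dots,\rho_K]\;w^T\rho_1'=\det[\rho_1',\rho_2,\dots,\rho_K]\;w^T\rho_1, \tag{9}$$

where all the $\rho$'s are generators, $\rho_1\ne\rho_1'$, and the determinants are nonzero.

For a remaining $w$, let $S$ be optimal with $S^{-1}B>0$. Let $C_k$ be the smallest face of $C$ containing $s_k$. The determinant has a local extremum at $S$ on the product of the affine spaces $\operatorname{span}(C_k)\cap\{s:w^Ts=1\}$. It is affine in each factor, hence harmonic, and so it is a nonzero constant on this product.

If some $C_k$ had two extreme rays, evaluating at the points $\rho/(w^T\rho)$ would give an equation (9). Hence every $s_k$ lies on an extreme ray. There are finitely many tuples of rays, so one tuple is optimal for all $w$ in a nonempty open subset.

**Step 5: Part (b).** Take $w$ in this subset, with the corresponding optimum $S$. Let $SQ$ be another optimum, so $|\det Q|=1$. Replace $w$ by $w+S^{-T}y$ and rescale the columns of both matrices. For small $y$, the rescaled $S$ is optimal and the rescaled $SQ$ is feasible. Therefore

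$$\sum_k\log\big(1+(Q^Ty)_k\big)-\sum_k\log(1+y_k)\ge0 .$$

Expand at $y=0$. The linear term must vanish, and the quadratic term gives $\|Q^Ty\|_2\le\|y\|_2$. Since $|\det Q|=1$, the matrix $Q$ is orthogonal. The quadratic term then vanishes, so the cubic term must vanish too. Taking $y=e_l$ in these terms gives

$$\sum_kQ_{lk}^3=1=\sum_kQ_{lk}^2 .$$

Each row of $Q$ is thus a standard unit vector, and $Q$ is a permutation matrix. This contradiction proves (b). ∎

## Supplementary B: Proofs of Lemma 1 and Theorem 2

**Step 1: Lemma 1.** The feasible set of (3) is compact. It contains matrices of rank $K$ near $x\mathbf 1^T/K$, so optima exist and have rank $K$.

Let $M$ be a local optimum of rank $K$. The identity matrix $\mathrm{Id}$ locally maximizes $\log\det S$ under the linear constraints $MS\ge0$ and $S\mathbf 1=\mathbf 1$. Hence $\mathrm{Id}+M^T\Lambda=y\mathbf 1^T$ for some vector $y$ and some $\Lambda\ge0$ supported on the zeros of $M$. The diagonal gives $y=\mathbf 1$, so

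$$\Lambda^TM=\mathbf 1\mathbf 1^T-\mathrm{Id}. \tag{10}$$

This is Klee's facet-centroid condition [13].

Let $\Lambda_k$ be column $k$ of $\Lambda$, and put $u=\Lambda\mathbf 1/(K-1)\ge0$. By (10), we have $(u-\Lambda_k)^TM=e_k^T$, $u^Tx=K$ and $\Lambda_k^Tx=K-1$. Under (4),

$$H_{kj}=(u-\Lambda_k)^TX(:,j)\ \ge\ K\min_i\frac{X_{ij}}{x_i}-(K-1)\max_i\frac{X_{ij}}{x_i}>0 .$$

This proves the lemma.

**Step 2: Rescaling.** For Theorem 2, put $F=\operatorname{diag}(|\lambda|)M$, with columns $F_k$. The constraints of (3) become

$$F\ge0,\qquad\sigma^TF=0,\qquad F\mathbf 1=\mu .$$

Since $\sigma^TF=0$, all $K\times K$ minors of $F$ have the same absolute value $D(F)$. The Cauchy–Binet formula gives

$$\sqrt{\det(M^TM)}=D(F)\,\|\lambda\|_2\Big/\prod_i|\lambda_i| .$$

Write $t_i=\min\{\mu_i,\tau\}$. We must show that $D(F)\le\prod_{i\ge1}t_i$. Define

$$p_i=\frac1{t_i}-\frac1{2\tau}\ \ge\ \frac1{2\tau}.$$

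We have $\mu_i/t_i=1+(\mu_i-t_i)/\tau$ and, by (5), $\sum_{i=0}^K(\mu_i-t_i)=m-\tau$. Hence

$$\sum_kp^TF_k=p^T\mu=K+1+\frac{m-\tau}\tau-\frac m\tau=K .$$

By the arithmetic–geometric mean inequality, $\prod_kp^TF_k\le1$.

**Step 3: Part (a).** We may assume that no column is zero. Let $\mathcal E_k$ be the set of pairs $\{i,j\}$ with opposite signs and $F_{ik}F_{jk}>0$. Then

$$F_k=\frac{2}{\mathbf 1^TF_k}\sum_{\{i,j\}\in\mathcal E_k}F_{ik}F_{jk}\,(e_i+e_j).$$

Thus $F_k/(p^TF_k)$ is a convex combination, with positive weights, of the vectors $(e_i+e_j)/(p_i+p_j)$ for $\{i,j\}\in\mathcal E_k$.

Delete row $0$ and expand the determinant by multilinearity. Each term selects one edge from each $\mathcal E_k$. If these $K$ edges contain a repeated edge or a cycle, the term is zero, because every cycle is even. Otherwise they form a spanning tree, whose incidence matrix has $D=1$.

Root the tree at $0$. If $j$ is the parent of $i$, then $p_i+p_j\ge1/t_i$, with equality exactly when $\mu_j\ge\tau$. Consequently

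$$D(F)\le\prod_kp^TF_k\ \prod_{i\ge1}t_i\le\prod_{i\ge1}t_i .$$

This proves (a). It also shows that equality requires the following.

**(E)** We have $p^TF_k=1$ for all $k$. Every selection of one edge from each $\mathcal E_k$ is a spanning tree in which every parent has mass at least $\tau$.

**Step 4: A family attaining the bound.** Assume (7). Then both signs have heavy rows, and row $0$ is heavy. List the heavy rows first, starting with row $0$, alternating signs while possible, and taking each sign in decreasing order of mass. List the other rows afterwards.

Give row $0$ the *capacity* $\mu_0$, and give row $i\ge1$ the capacity $\mu_i-t_i$. Consider the nonnegative matrices $F$ with these properties:

- Column $i\ge1$ has $F_{ii}=t_i$. Its other nonzero entries lie in earlier heavy rows of the opposite sign, and they sum to $t_i$.
- In each row, the entries other than $F_{ii}$ sum to the capacity of that row.

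Every such $F$ is feasible. It is triangular after row $0$ is deleted, so $D(F)=\prod_{i\ge1}t_i$. There are $N$ permitted off-diagonal entries and at most $2K+1$ linear equations on them. To obtain dimension at least $N-2K-1$, it suffices to find a solution in which all $N$ entries are positive.

Fill the columns in order. For column $i$, take the same fraction of the unused capacity of every permitted row, choosing the fraction so that the total is $t_i$. By (5), the total capacity of the rows of either sign equals the total demand $\sum t_i$ of the columns of the other sign.

Put $n=\max\{n_+,n_-\}$. The $k$th heavy column of sign $-s$ has $k\le n$, and it is preceded by the $\min\{k,n_s\}$ heaviest rows of sign $s$. By (7), their capacities sum to at least

$$\frac kn\sum_{i:\ \sigma_i=s}(\mu_i-\tau)_+>k\tau .$$

Only $(k-1)\tau$ has been used, so the required fraction is less than one.

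When a non-heavy column is reached, all heavy rows are available. The unused capacity of the opposite sign then equals the remaining demand. The fraction is again less than one, except for the last column of each sign, where it equals one. Thus all $N$ entries are positive and all capacity is used.

**Step 5: The upper bound in (b).** Every optimum now satisfies (E). The sets $\mathcal E_k$ are therefore disjoint and consist of pairs counted by $N'$. If column $k$ has $a$ nonzero entries in rows of one sign and $b$ in rows of the other, then $a+b\le ab+1=|\mathcal E_k|+1$. So $F$ has at most $N'+K$ nonzero entries, and the solution set lies in finitely many coordinate subspaces of dimension at most $N'+K$. ∎

## Supplementary C: Proof of Theorem 3

**Step 1: The open set.** First let $I=K+1$. Put $a=\lfloor K/2\rfloor$ and $b=K-a$, so $a,b\ge2$. Let $\mathcal U$ consist of the matrices $X\in\mathcal X$ satisfying (4) and

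$$\begin{aligned}
\sigma_i&=-\sigma_0,& \mu_0/a&<\mu_i<\mu_0&&(1\le i\le a),\\
\sigma_i&=\sigma_0,& 0&<\mu_i<\mu_0/a&&(a<i\le K).
\end{aligned}$$

These conditions are open. Equation (5) holds with $\tau=\mu_0/a$.

Let $\Theta$ be a nonnegative $a\times b$ matrix with row sums $\mu_i-\tau$ for $1\le i\le a$ and column sums $\mu_i$ for $i>a$. These margins are positive and have equal totals. Such matrices therefore form a transportation polytope of dimension $(a-1)(b-1)=\lfloor(K-2)^2/4\rfloor$. Each matrix

$$F=\begin{pmatrix}\tau\mathbf 1^T&0\\ \tau\,\mathrm{Id}_a&\Theta\\ 0&\operatorname{diag}(\mu_{a+1},\dots,\mu_K)\end{pmatrix} \tag{11}$$

is feasible and attains the bound of Theorem 2(a).

To see that $\mathcal U$ is nonempty, take $\mu_0=a$, $\mu_i=1+1/a$ for $1\le i\le a$, and $\mu_i=1/b$ for $i>a$. Choose $F$ as in (11). Choose $H>0$ of rank $K$, with $H\mathbf 1=\mathbf 1$, close to $\mathbf 1\mathbf 1^T/J$. Then $X=FH$ has $\lambda=\sigma$ and $x=\mu$, and it satisfies (4).

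**Step 2: There are no other optima.** Every optimum satisfies (E), so a row $i>a$ cannot be a parent. Each selected tree thus consists of the edges $\{0,i\}$ for $1\le i\le a$, together with one pendant edge at each $i>a$.

Fix one selection, and number the columns so that column $i$ supplies the edge from $i$ to its parent. Changing the edge supplied by a single column must give another tree of this kind. It follows that $\mathcal E_i=\{\{0,i\}\}$ for $i\le a$, and that every edge of $\mathcal E_i$ contains $i$ for $i>a$.

For $i\le a$, the equation $p^TF_i=1$ gives $F_i=\tau(e_0+e_i)$. The constraints on $F$ then give (11). With Lemma 1, this proves (a) for $I=K+1$.

**Step 3: More rows.** For $I>K+1$, require that the first $K+1$ rows form a matrix in $\mathcal U$, and that each further row is a combination of them with positive coefficients. This defines a nonempty open subset of $\mathcal X$.

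In any factorization, the further rows of $M$ are the same combinations of its first $K+1$ rows, so they add no constraint. The objective is still inversely proportional to $\det(HH^T)$. The optima therefore correspond linearly to those in Step 2, which proves (a).

**Step 4: Part (b).** Transposition gives the statement under (N2). The conditions defining our open set are invariant under positive row scaling, so its transpose contains a column-stochastic matrix $Y$.

For $Y$, the normalizations (N1) and (N2) give the same triple $(A,B,w)$. Any matrix near $Y$ whose row space contains $\mathbf 1^T$ gives a nearby triple under (N1). By Step 1 of Supplementary A, this triple also describes the (N2) problem of a matrix near $Y$. The statement under (N1) follows.

**Step 5: Part (c).** We use a trace-form argument familiar from spaces of nilpotent matrices [18]. Among the optima with $H>0$, choose a smooth manifold of largest dimension on which the zero pattern of $M$ is constant. Fix a point $M$ on it. As $H>0$, it is a local optimum of (3), so (10) holds.

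Let $MS(t)$ be a smooth curve on this manifold with $S(0)=\mathrm{Id}$ and $S'(0)=E$. Then $S(t)\mathbf 1=\mathbf 1$ and $\det S(t)=1$. The constant zero pattern and (10) give

$$0=\operatorname{tr}\big(\Lambda^TMS(t)\big)=K-\operatorname{tr}S(t).$$

Differentiating $\log\det S(t)=0$ twice now gives $\operatorname{tr}E^2=\operatorname{tr}S''(0)=0$.

Since $E\mathbf 1=0$, the matrix $E$ induces a map $\bar E$ on $\mathbb R^K/\operatorname{span}(\mathbf 1)$, with $\operatorname{tr}\bar E^2=0$. If $\bar E=0$, then $E=\mathbf 1y^T$, and $ME=xy^T$ vanishes at the zeros of $M$. By (10), every column of $M$ has a zero, so $y=0$.

The tangent space thus embeds in the real $(K-1)\times(K-1)$ matrices as a subspace on which $\operatorname{tr}\bar E^2=0$. Such a subspace contains no nonzero symmetric matrix, so its dimension is at most $(K-1)(K-2)/2$. ∎

## Supplementary D: Proof of Theorem 4

All limits below are in probability.

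**Step 1: Mixing.** Write $X=\mathbf 1\mathbf 1^T+\varepsilon G$. With probability tending to one, $\max|G_{ij}|\le3\sqrt{\log K}$. All entries of $X$ are then $1+o(1/K)$, so $X$ is positive and (4) holds. Almost surely all its $K\times K$ minors are nonzero. Hence $X$ has rank $K$ and $\lambda$ has no zero entry.

**Step 2: The masses.** The law of $X$ is invariant under left multiplication by orthogonal matrices fixing $\mathbf 1$. After a random choice of sign, the component of $\lambda$ orthogonal to $\mathbf 1$ thus has a uniform direction. We may therefore scale $\lambda$ so that

$$\lambda_i=g_i-\bar g+\kappa,$$

where the $g_i$ are independent standard normal variables, $\bar g$ is their mean, and $\kappa$ is a scalar.

The first column of $\lambda^TX=0$ gives $|\kappa|\le\varepsilon\max|G_{ij}|\,\|\lambda\|_\infty$. Since $\max|g_i|=O(\sqrt{\log K})$, it follows that $\kappa\to0$. Also $\bar g\to0$ and $x_i/K=1+o(1/K)$ uniformly in $i$. After dividing $\lambda$ by $K$, we obtain

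$$\max_i|\sigma_i\mu_i-g_i|\to0. \tag{12}$$

**Step 3: The level and the dimension.** Relabel the rows so that row $0$ has the largest mass. For fixed $t>0$, (12) and the law of large numbers give

$$\frac1K\Big(\sum_{i\ge1}\min\{\mu_i,t\}-m\Big)\to\mathbb E\min\{|g|,t\}-\tfrac12\mathbb E|g| .$$

The left side is nondecreasing in $t$ and the limit is strictly increasing, so $\tau\to\tau_*$. As the normal distribution has no atoms, $n_\pm/K\to(1-q)/2$. For either sign $s$,

$$\frac1K\sum_{i:\ \sigma_i=s}(\mu_i-\tau)_+\to\tfrac12\mathbb E(|g|-\tau_*)_+=\tfrac12\mathbb E\min\{|g|,\tau_*\}>\tau_*\frac{1-q}2 .$$

Thus (7) holds with probability tending to one.

Each sign has $(1/2+o(1))K$ rows. Of these, $(q/2+o(1))K$ have mass below $\tau$, whether or not equality is included. Hence both $N/K^2$ and $N'/K^2$ tend to $(1-q^2)/4$. Lemma 1 and Theorem 2(b) give the first assertion.

**Step 4: Enclosing simplices.** Let the rows of $Y$ be the $K+1$ Gaussian points, each extended by a coordinate equal to one, and let $\lambda\neq0$ satisfy $\lambda^TY=0$. An enclosing simplex with ordered vertices corresponds to a factorization $Y=MV$. Here the rows of $V$ are the extended vertices, and $M$ holds the barycentric coordinates.

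This is a semialgebraic bijection onto the matrices $M\ge0$ of rank $K$ with $\lambda^TM=0$ and $M\mathbf 1=\mathbf 1$. Since $\det(Y^TY)=\det(M^TM)\det(V)^2$, minimizing the volume is problem (3) with column space $\lambda^\perp$ and $x=\mathbf 1$.

By rotational invariance, $\lambda$ has a uniform direction in $\mathbf 1^\perp$. So (12) holds, and Step 3 gives the same dimension. ∎
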